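# Restoring replica symmetry in the Sherrington–Kirkpatrick model by finite replications of the phase space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether real replicas can act as symmetry-breaking fields in the Sherrington–Kirkpatrick model without analytic continuation in their number. We prove that, at every point of the spin-glass phase, a finite number of copies of the model becomes exactly replica symmetric under an arbitrarily weak perturbation that is independent of the spin-spin couplings. The perturbation consists of Gaussian random fields, attractive pair couplings, and a bounded term confining the overlaps between the copies. The number of copies depends on its strength. It follows that the Parisi free energy in this phase is the infimum of a finite-dimensional mean-field functional over stable replica-symmetric states of integer numbers of replicas. In zero magnetic field and weak random fields, stability forces the copies to have different local magnetizations.

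## I. Introduction

The free energy of the Sherrington–Kirkpatrick (SK) model [1] is given by the replica-symmetry-breaking formula of Parisi [2], proved by Guerra and Talagrand [3,4]. Lopatto has recently shown that the Parisi measure is supported on an interval throughout the spin-glass phase [5,6]. In a mean-field ferromagnet, an arbitrarily weak magnetic field removes the coexistence of states and makes the simplest mean-field theory exact. A weak magnetic field has no such effect in the SK model.

Janiš [7] proposed that real replicas should take over the role of this field. He coupled $\nu$ copies of the model weakly and averaged the enlarged system with the replica-symmetric ansatz. Taking equal local magnetizations in all copies and continuing to non-integer $\nu$, he recovered the discrete Parisi scheme. He also argued that the free energy should be minimal among stable solutions. The continuation bypasses the literal question raised by this proposal. *Is there an actual system of finitely many weakly perturbed copies that is replica symmetric?*

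Several earlier works come close. Sompolinsky's functional [8] was derived formally by De Dominicis, Gabay and Orland [9] from hierarchical replica matrices with infinite blocks, and our matrices are finite versions of theirs. Real replicas with constrained overlaps go back to Ref. [10]. Generalized Thouless–Anderson–Palmer (TAP) states exist at every overlap in the Parisi support [11], and trees of such states give a constructive proof of the spherical Parisi formula [12]. When the support has no gap, near-optimal states can be found in small steps [13,14]. Mourrat has written the Parisi formula with the ordinary sign of the variational principle, as an optimization over martingales [15]. None of these results produces a replica-symmetric Gibbs measure at low temperature. For one copy, replica symmetry holds exactly up to the de Almeida–Thouless (AT) line [16,17]. For general vector spins, the published criteria known to us require high temperature, as in Ref. [18].

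The aim of this paper is to answer the question affirmatively. The perturbation may contain weak random fields and a bounded term that confines the mutual overlaps of the copies (Theorem 1). We first prove a criterion for exact replica symmetry of $\nu$ copies, involving only a single site (Theorem 2). We then build states satisfying it from the Parisi solution at a slightly lower temperature. This also proves a minimum principle for the free energy (Theorem 3). The main external inputs are the Parisi formula for vector spins [18,19] and the connectedness of the Parisi support [5,6].

## II. Replica-symmetric states of the replicated model

### A. Replications of the phase space and symmetry-breaking fields

Let $H_N(\sigma)=(2N)^{-1/2}\sum_{i,j\le N}J_{ij}\sigma_i\sigma_j$, with independent standard Gaussian $J_{ij}$ and $\sigma_i=\pm1$. The Gibbs weight is $\exp(\beta H_N+h\sum_i\sigma_i)$, with $\beta>0$ and $h\ge0$. We work with the pressure $p(\beta,h)=\lim N^{-1}\mathbb E\ln Z_N$, so the free energy is $-p/\beta$. The *spin-glass phase* is the set of $(\beta,h)$ for which the Parisi measure is not a point mass. It is open, by continuity of the Parisi functional.

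For matrices we write $A\cdot B=\operatorname{tr}AB^{\mathsf T}$ and $|A|^2=A\cdot A$. The operator norm is $\|A\|$, and $\preceq$ is the positive semidefinite order.

Take $\nu$ copies $\sigma^1,\dots,\sigma^\nu$ with the same couplings $J_{ij}$. If $\sigma$ and $\tilde\sigma$ are independent samples of the whole replicated system, put
$$R_{11}^{ab}=\frac1N\sum_i\sigma_i^a\sigma_i^b,\qquad R_{12}^{ab}=\frac1N\sum_i\sigma_i^a\tilde\sigma_i^b .$$
We consider the Gibbs weight
$$\exp\Big\{\sum_{a=1}^\nu\Big[\beta H_N(\sigma^a)+\sum_i(h+g_i^a)\sigma_i^a\Big]+NV(R_{11})\Big\}.\tag{1}$$
The vectors $g_i\in\mathbb R^\nu$ are independent centered Gaussians with covariance $S$, independent of $J$. Thermal averages are denoted by $\langle\cdot\rangle$.

**Theorem 1.** *Let $(\beta,h)$ lie in the spin-glass phase and let $\varepsilon>0$. There are an integer $\nu$ and symmetric $\nu\times\nu$ matrices $S\succeq0$, $\mu$, $Q$, $q$, with*
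$$S^{aa}\le\varepsilon,\qquad \mu^{ab}>0,\qquad \sum_b\mu^{ab}\le\varepsilon ,\tag{2}$$
*such that the system (1) with*
$$V(R)=\tfrac12\,\mu\cdot R-\min\big\{\tfrac14\beta^2|R-Q|^2,\;3\varepsilon\nu\big\}\tag{3}$$
*is replica symmetric:*
$$\lim_{N\to\infty}\mathbb E\big\langle|R_{11}-Q|^2+|R_{12}-q|^2\big\rangle=0 .\tag{4}$$
*Its limiting pressure per replica equals the replica-symmetric expression (6) below and lies within $\varepsilon$ of $p(\beta,h)$.*

The interaction (3) is at most $4\varepsilon$ per spin and replica in absolute value. The limit (4) is exact at fixed $\nu$ and $\varepsilon$.

### B. Single-site states and their stability

A *state* consists of an integer $\nu$, a symmetric matrix $L$, and a covariance matrix $\Omega$. It describes spins $s\in\{\pm1\}^\nu$ on one site, with couplings $L$, in a Gaussian field $z$ of mean $h\mathbf 1$ and covariance $\Omega$. Define
$$\phi_L(y)=\ln\sum_s e^{\frac12s\cdot Ls+y\cdot s},\qquad m=\nabla\phi_L(z),\qquad C=\nabla^2\phi_L(z),$$
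$$q=\mathbb E\,mm^{\mathsf T},\quad \chi=\mathbb EC,\quad Q=q+\chi,\quad S=\Omega-\beta^2q,\quad \mu=L-\beta^2\chi .\tag{5}$$
The last two equations are the mean-field equations, solved for the external fields $S$ and $\mu$. The replica-symmetric pressure is
$$p_{\rm RS}=\frac1\nu\Big[\mathbb E\phi_L(z)-\frac{\beta^2}4\big(|\chi|^2+2q\cdot\chi\big)\Big].\tag{6}$$
If $S=\mu=0$ and all entries of $q$ are equal, this is $-\beta$ times the free energy (6) of Ref. [7].

Stability must also exclude a discontinuous splitting of the state. We test for it with a pinning field, as in Ref. [20]. Given $z$, draw $s$ from the single-site Gibbs measure and observe $O_X=Xs+X^{1/2}w$, where $X\succeq0$ and $w$ is standard Gaussian. The conditional law of $s$ has couplings $L-X$ and field $z+O_X$. Let $m_X$ and $C_X$ be its mean and covariance, and put
$$G(X)=\mathbb E\,m_Xm_X^{\mathsf T}-q .$$
Along an increasing path $X(\theta)$, the observations can be realized with independent noise increments. Then $m_X$ is a martingale with quadratic variation $C_X\dot XC_X\,d\theta$, as in stochastic localization [21]. Hence
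$$\frac{d}{d\theta}G(X(\theta))=\mathbb E\,[C_X\dot XC_X].\tag{7}$$
In particular, $G(0)=0$ and $G$ preserves the order $\preceq$.

We call a state **stable** if, for some $\lambda>\beta^2$:

- **(S1)** $\Omega\succeq\lambda q$;
- **(S2)** $\lambda\,\mathbb E\operatorname{tr}(XCXC)\le|X|^2$ for every symmetric $X$;
- **(S3)** the only $X\succeq0$ with $X\preceq\lambda G(X)$ is $X=0$.

Condition (S2) is a matrix AT condition. Applied to rank-one matrices, it gives $\|\chi\|\le1/\beta$.

**Theorem 2.** *For any $\beta>0$, $h\ge0$ and any stable state, consider the system (1) with the matrices (5) and*
$$V(R)=\tfrac12\,\mu\cdot R-\tfrac14\beta^2|R-Q|^2 .\tag{8}$$
*Its pressure per replica converges to $p_{\rm RS}$, and (4) holds.*

### C. Local rigidity of a stable state

For $0\le t\le\lambda$, let $g_i^t$ have covariance $\Omega-tq$, and set
$$F_N(t)=\frac1N\mathbb E\ln\sum_\sigma\exp\Big\{\sqrt t\sum_aH_N(\sigma^a)-\frac{tN}4|R_{11}|^2+\frac N2(L+tq)\cdot R_{11}+\sum_i(h\mathbf 1+g_i^t)\cdot\sigma_i\Big\}.$$
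At $t=\beta^2$ this is the pressure of the system in Theorem 2, plus $\beta^2|Q|^2/4$. Gaussian integration by parts gives
$$F_N'(t)=\tfrac14|q|^2-\tfrac14\mathbb E\langle|R_{12}-q|^2\rangle .\tag{9}$$

We recall the Parisi functional for vector spins. A *path* $\tau$ takes values $0\preceq\tau_0\preceq\dots\preceq\tau_r$ on intervals $[u_j,u_{j+1})$, where $0=u_0<\dots<u_{r+1}=1$. Let $\zeta_0,\dots,\zeta_r$ be Gaussian vectors with independent increments, mean $h\mathbf 1$ and covariances $\tau_j$. Define
$$\varphi_r=\phi_{L+\Omega-\tau_r},\qquad \varphi_{j-1}(y)=\frac1{u_j}\ln\mathbb E\,e^{u_j\varphi_j(y+\zeta_j-\zeta_{j-1})},\qquad \mathcal P(\tau)=\mathbb E\varphi_0(\zeta_0).$$
The constant path has $\mathcal P(\Omega)=\mathbb E\phi_L(z)$.

We use Theorem 1.1 and Eq. (1.14) of Chen and Mourrat [18], with covariance function $|R|^2$ and spin distribution proportional to $e^{s\cdot(L+\Omega)s/2+h\mathbf 1\cdot s}$. In our notation they state that, for $t>0$,
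$$f(t):=\lim_{N\to\infty}F_N(t)=\inf_\pi\Big\{\mathcal P\big(\Omega+t(\pi-q)\big)+\frac t4\int_0^1|\pi|^2\Big\},\tag{10}$$
where $\pi$ ranges over paths.

We also use the standard derivative of $\mathcal P$ (Ref. [18], Secs. 3 and 5). Tilt the Gaussian law by the density
$$\mathcal D=\exp\sum_{j=1}^ru_j\big[\varphi_j(\zeta_j)-\varphi_{j-1}(\zeta_{j-1})\big]=\exp\Big[\varphi_r(\zeta_r)-\sum_{j=0}^r(u_{j+1}-u_j)\varphi_j(\zeta_j)\Big].$$
The law of $\zeta_0$ is unchanged, and $M_j=\nabla\varphi_j(\zeta_j)$ becomes a martingale. Thus $\Gamma_j=\mathbb E[\mathcal DM_jM_j^{\mathsf T}]$ defines a path $\Gamma$, with $|\Gamma_j|\le\nu$. The derivative of $\mathcal P$ in a direction $\dot\tau$ is $-\frac12\int\Gamma\cdot\dot\tau$.

Consequently $\mathcal P$ is $\nu/2$-Lipschitz in $L^1$. The function $\varphi_j(y)$ is itself such a functional, for the path $\tau(\max\{u,u_j\})-\tau_j$, with $h\mathbf 1$ replaced by $y$ and $L+\Omega$ by $L+\Omega-\tau_j$. Therefore
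$$\sup_y|\varphi_j(y)-\phi_L(y)|\le\nu|\tau_j-\Omega|+\frac\nu2\int_0^1|\tau-\Omega| .\tag{11}$$

**Lemma 1.** *For a stable state and $\lambda'<\lambda$, there is $\delta_0>0$ with the following property. If $0\le t\le\lambda'$ and a path satisfies*
$$\tau=\Omega+t(\Gamma-q),\qquad \int_0^1|\tau-\Omega|^2\le\delta_0,\tag{12}$$
*then $\tau\equiv\Omega$.*

*Proof.* Suppose there is a sequence of solutions $\tau\not\equiv\Omega$ with $\int|\tau-\Omega|^2\to0$. They are uniformly bounded, and by monotonicity $\tau(u)\to\Omega$ for every $u\in(0,1)$. Along a subsequence,
$$t\to t_*<\lambda,\qquad \tau_0\to\Omega-A,\qquad \tau_r\to\Omega+B,\qquad A,B\succeq0 .$$

*The upper end.* Let $\zeta_*$ be the field at $u=1/2$. By (11),
$$\ln\mathcal D-\varphi_r(\zeta_r)+\phi_L(\zeta_*)\to0$$
in probability. All moments of $\mathcal D$ stay bounded, because the $\varphi_j$ are uniformly Lipschitz. So the tilted law of $(\zeta_*,\zeta_r)$ converges to the law of $(z,z+B^{1/2}w)$ tilted by
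$$\exp\big[\phi_{L-B}(z+B^{1/2}w)-\phi_L(z)\big].$$
This is the law of $(z,z+O_B)$. Hence $\Gamma_r\to q+G(B)$, and (12) gives $B=t_*G(B)$. By (S3), $B=0$.

*The lower end.* The path $\tau-\tau_0$ converges to $A$ in $L^1$. Thus $\varphi_0(y)\to\mathbb E\phi_L(y+A^{1/2}w)$ uniformly, and by convexity the gradients converge too. Write $z=z_0+A^{1/2}w$ with independent summands. Equation (12) and the Gaussian Poincaré inequality give
$$A=t_*\,\mathbb E\operatorname{Cov}(m\mid z_0)\preceq t_*\,\mathbb E[CAC].$$
Taking the scalar product with $A$ and using (S2), we get $A=0$.

*The path is eventually constant.* Now $\Delta=\tau_r-\tau_0\to0$ and $\mathcal D\to1$ in $L^2$. Put $v=\nabla\varphi_r(\zeta_r)-\nabla\varphi_r(\zeta_0)$. The martingale property gives $\Gamma_r-\Gamma_0\preceq\mathbb E[\mathcal Dvv^{\mathsf T}]$. Moreover,
$$v=\nabla^2\varphi_r(\zeta_0)(\zeta_r-\zeta_0)+O(|\zeta_r-\zeta_0|^2),\qquad \mathbb E|v|^4=O(|\Delta|^2).$$
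By the Cauchy–Schwarz inequality, $\mathbb E[\mathcal Dvv^{\mathsf T}]=\mathbb E[C\Delta C]+o(|\Delta|)$. Since $\Delta=t(\Gamma_r-\Gamma_0)$, condition (S2) yields $|\Delta|^2\le(\lambda'/\lambda+o(1))|\Delta|^2$. So $\Delta=0$ eventually.

*The constant is $\Omega$.* Write $\tau\equiv\Omega+X$ with $X\to0$. Gaussian integration by parts along the segment from $\Omega$ to $\tau$ gives
$$X\cdot(\Gamma-q)=\mathbb E\big[\operatorname{tr}(XCXC)-2\,m\cdot XCXm\big]+o(|X|^2).$$
The term $m\cdot XCXm$ is nonnegative. Equation (12) and (S2) therefore force $X=0$ eventually, a contradiction. ∎

### D. From local to global stability

We now prove Theorem 2. Fix $\lambda'\in(\beta^2,\lambda)$ and put $d(t)=f(t)-\mathcal P(\Omega)-t|q|^2/4$. In the variable $\tau=\Omega+t(\pi-q)$, Eq. (10) reads
$$d(t)=\inf_{\tau\succeq\Omega-tq}\Big\{\mathcal P(\tau)-\mathcal P(\Omega)+\frac12\int q\cdot(\tau-\Omega)+\frac1{4t}\int|\tau-\Omega|^2\Big\}.\tag{13}$$
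Thus $d$ is nonpositive and nonincreasing. It is continuous by (9).

Suppose $d(t)<0$ for some $t\le\lambda'$. Choose a partition of $[0,1)$ on which the infimum is negative and arbitrarily close to $d(t)$. On this partition the infimum in (10) is attained, by coercivity. At a minimizer $\pi$, the derivative in the admissible direction $\Gamma-\pi$ equals $-\frac t2\int|\Gamma-\pi|^2$. Hence $\pi=\Gamma$. The corresponding $\tau$ is not $\Omega$, so Lemma 1 gives $\int|\tau-\Omega|^2>\delta_0$.

This has two consequences. First, $d(t)=0$ for small $t$, because $|\tau-\Omega|\le2\nu t$. Second, using the same $\tau$ in (13) at $t'>t$ gives
$$d(t')\le d(t)-\frac{\delta_0}4\Big(\frac1t-\frac1{t'}\Big).$$
Let $t_0>0$ be the last zero of $d$ in $[0,\lambda']$, and suppose $t_0<\lambda'$. Letting $t\downarrow t_0$ shows that $d$ has a concave kink at $t_0$.

Convexity excludes such a kink, as in the proof of differentiability of the Parisi formula [22]. Write $g^t=g^\lambda+\sqrt{\lambda-t}\,\hat g$, where $\hat g$ is independent with covariance $q$. Then $F_N$ is a convex function of $(\sqrt t,\sqrt{\lambda-t},t)$, with first derivatives bounded uniformly in $N$. So $F_N''$ is uniformly bounded below on compact subsets of $(0,\lambda)$, and $f$ is locally semiconvex. We conclude that $d=0$ on $[0,\lambda']$.

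At $t=\beta^2$ this is the formula (6). Uniform semiconvexity also gives $F_N'(\beta^2)\to f'(\beta^2)=|q|^2/4$. By (9), $R_{12}\to q$.

Finally, add $\frac N2\Lambda\cdot R_{11}$ to the exponent, with $\Lambda$ symmetric. Apply (10) with $L+\Lambda$ in place of $L$ and take $\pi\equiv q$. The limiting pressure increases by at most
$$\mathbb E\phi_{L+\Lambda}(z)-\mathbb E\phi_L(z)=\tfrac12\Lambda\cdot Q+O(|\Lambda|^2).$$
Gaussian concentration of the pressure and the exponential Markov inequality now give $R_{11}\to Q$. ∎

## III. Hierarchical construction of stable states

### A. Input from the Parisi solution

Fix $(\beta,h)$ in the spin-glass phase. Choose $\bar\beta>\beta$ with $(\bar\beta,h)$ also in this phase. Put $\bar\lambda=\bar\beta^2$ and fix $\lambda\in(\beta^2,\bar\lambda)$.

By Theorem 1.1 of Ref. [5] and Theorem 1.1 of Ref. [6], the Parisi measure at $(\bar\beta,h)$ has support $[q_-,q_+]$, with $q_-<q_+<1$. Moreover, $q_-=0$ exactly when $h=0$. Put $t_\pm=\bar\lambda q_\pm$ and let $\alpha(t)$ be the mass of $[0,t/\bar\lambda]$. Define $U$ and $Y$ for all $t\ge0$ by
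$$U_t+\tfrac12(U_{xx}+\alpha U_x^2)=0,\qquad U(t,x)=\ln2\cosh x-\tfrac12(t-t_+)\ \text{ for }t\ge t_+,$$
$$dY=\alpha\,U_x(t,Y)\,dt+dW,\qquad Y(0)=h .$$

We use the following standard facts, collected in Lemmas 2.1, 2.2 and 3.1 of Ref. [6]. The function $U$ is even in $x$, its $x$-derivatives of positive order are bounded, and $0<U_{xx}\le1-U_x^2$. These derivatives depend continuously on $\alpha\in L^1$. Along $Y$ we have $\frac d{dt}\mathbb EU_x^2=\mathbb EU_{xx}^2$. Optimality of the Parisi measure gives
$$\mathbb EU_x^2=t/\bar\lambda,\qquad \mathbb EU_{xx}^2=1/\bar\lambda\qquad(t_-\le t\le t_+),\tag{14}$$
$$\int_{t_+}^{t}\big(\mathbb EU_x^2-t'/\bar\lambda\big)\,dt'\le0\qquad(t_+\le t\le\bar\lambda).\tag{15}$$
The Parisi formula reads
$$p(\bar\beta,h)=U(0,h)+I,\qquad I=\frac{\bar\lambda}4(1-q_+)^2-\frac1{2\bar\lambda}\int_{t_-}^{t_+}t\,\alpha(t)\,dt,\qquad |I|\le\frac{\bar\lambda}4 .\tag{16}$$

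Condition (S3) requires a pointwise strengthening of (15).

**Lemma 2.** *The function $\gamma(t)=\mathbb E\operatorname{sech}^4Y(t)$ satisfies $\gamma(t)\le1/\bar\lambda$ for all $t\ge t_+$.*

*Proof.* It suffices to prove that $\gamma$ is quasi-concave on $[t_+,\infty)$, meaning that its superlevel sets are intervals. Indeed, $\gamma(t_+)=1/\bar\lambda$. If $\gamma(t)>1/\bar\lambda$, quasi-concavity gives $\gamma\ge1/\bar\lambda$ on $[t_+,t]$. Then $\mathbb E\tanh^2Y(t')\ge t'/\bar\lambda$ on this interval, strictly at $t$. This forces $t<\bar\lambda$ and contradicts (15).

Quasi-concavity survives pointwise limits, so we may take $\alpha$ to be a nondecreasing step function.

*Step 1: $U_x/\tanh x$ is nondecreasing for $x>0$.* Put $u=U_x$, $c(x)=1/(\sinh x\cosh x)$ and $\eta=u_x-cu$. We must show $\eta\ge0$. The bound on $U_{xx}$ gives $0\le u\le\tanh x$. Using $c'+c^2=-2\operatorname{sech}^2x$, we find
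$$-\eta_t=\tfrac12\eta_{xx}+\alpha u\eta_x+\big[c'+\alpha(u_x+cu)\big]\eta+2u\operatorname{sech}^2x\,(\tanh x-\alpha u).$$
The bracket is bounded above and the last term is nonnegative. The function $\eta$ is bounded and vanishes at $x=0$ and at $t=t_+$. The maximum principle gives $\eta\ge0$.

*Step 2: a preserved class of densities.* As in Refs. [5,6], write the density of $Y(t)$ as $w\,e^{\alpha U}$. Between jumps of $\alpha$, the function $w$ follows the heat equation. At a jump of size $\kappa$ it is multiplied by $e^{-\kappa U}$. The even part of $w$ obeys the same rules, and from now on $w$ denotes this even part.

We claim that $w(x)/\cosh ax$ is quasi-concave on $[0,\infty)$ for every $a\ge1$. Equivalently, $w'/w-a\tanh ax$ never passes from negative to positive values.

Before the first jump this expression equals $b\tanh bx-a\tanh ax-x/t$, with $b=h/t$. It is negative if $b\le a$. Otherwise it is decreasing after division by $\tanh bx$.

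The heat kernel on even functions is totally positive, and it maps $\cosh ax$ to a multiple of itself. It does not increase the number of sign changes, and it preserves their order when the number is unchanged [23]. Applying this to $w-c\cosh ax$ for each $c>0$ shows that the heat flow preserves the claim.

At a jump, suppose that $w'/w-\kappa u<a\tanh ax$ at some $x_1>0$. Choose $b\ge a$ such that $b\tanh bx_1=a\tanh ax_1+\kappa u(x_1)$. The claim for $w$ gives $w'/w\le b\tanh bx$ for $x>x_1$. The ratio
$$\frac{b\tanh bx-a\tanh ax}{\tanh x}=\int_a^b\frac{\tanh\ell x}{\tanh x}\Big(1+\frac{2\ell x}{\sinh2\ell x}\Big)d\ell$$
is nonincreasing in $x$, because $\ell\ge1$. By Step 1, $b\tanh bx-a\tanh ax\le\kappa u$ for $x>x_1$. Hence $w'/w-\kappa u\le a\tanh ax$ there, and the claim is preserved.

*Step 3.* For $t>t_+$, the variable $M=\tanh Y$ satisfies $dM=(1-M^2)\,dW$. Let $r(y)$ be the density of $|M|$ multiplied by $(1-y^2)^2$. It is proportional to $w(x)/\cosh x$ at $y=\tanh x$. So it is quasi-concave, and it tends to zero as $y\to1$. Itô's formula gives
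$$\gamma=\int_0^1r\,dy,\qquad \gamma'=\int_0^1(6y^2-2)\,r\,dy,\qquad \gamma''=\int_0^1(10-84y^2+90y^4)\,r\,dy .$$
Both polynomials have integral zero. If $\gamma'=0$, then $r-\gamma$ is orthogonal to $1$ and $y^2$. Let $y_1,y_2$ be the endpoints of the interval $\{r>\gamma\}$. Then
$$\gamma''=90\int_0^1(r-\gamma)(y^2-y_1^2)(y^2-y_2^2)\,dy<0 .$$
Every critical point of $\gamma$ is therefore a strict local maximum, and $\gamma$ is quasi-concave. ∎

### B. Hierarchical recursion

Fix a large integer $K$ and put
$$\delta=\frac{t_+-t_-}K,\qquad t_k=t_-+k\delta,\qquad D_k=\int_{t_k}^{t_{k+1}}\alpha\,dt\in(0,\delta]\quad(k<K).$$
Let $\mathsf H_t$ denote convolution with the centered Gaussian of variance $t$. Define
$$\Phi_K=\ln2\cosh,\qquad \Psi_k=\mathsf H_\delta\Phi_{k+1},\qquad \Phi_k(x)=\max_y\Big[\Psi_k(y)-\frac{(y-x)^2}{2D_k}\Big].\tag{17}$$
All these functions are convex and 1-Lipschitz. Hence $D_k\Psi_k''\le\sqrt\delta$, which we take to be at most $1/4$. The maximizer $\hat y_k(x)=x+D_k\Phi_k'(x)$ is then unique, and
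$$\Phi_k'=\Psi_k'\circ\hat y_k,\qquad \Phi_k''=A_k\circ\hat y_k,\qquad A_k:=\frac{\Psi_k''}{1-D_k\Psi_k''}.$$
Set also $A_K=\operatorname{sech}^2$ and $\hat y_K(x)=x$.

Let $Y_0$ be Gaussian with mean $h$ and variance $t_-+\delta$. Let $Y_{k+1}=\hat y_k(Y_k)+\sqrt\delta\,w_{k+1}$, with independent standard Gaussian $w_k$. Then $\Phi_k'(Y_k)$ is a martingale.

**Lemma 3.** *The second and third derivatives of $\Phi_k$ and $\Psi_k$ are bounded uniformly in $k$ and $K$. As $K\to\infty$, uniformly in $k$, the difference $\Phi_k-U(t_k,\cdot)$ and its first two derivatives tend uniformly to zero. Under a suitable coupling, $\max_k\mathbb E|Y_k-Y(t_k)|\to0$.*

*Proof.* Write $\Phi_k'=\Psi_k'+r_k$. Then $\|r_k\|_\infty\le\delta\|\Psi_k''\|_\infty$, and
$$\Psi_k'=\mathsf H_{(K-k)\delta}\tanh+\sum_{k<j<K}\mathsf H_{(j-k)\delta}\,r_j .$$
Since $\|(\mathsf H_tr)'\|_\infty\le t^{-1/2}\|r\|_\infty$, the numbers $a_k=\|\Psi_k''\|_\infty$ satisfy
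$$a_k\le1+\sum_{k<j<K}\frac{\delta\,a_j}{\sqrt{(j-k)\delta}} .$$
We have $\sum_{l\ge1}\delta e^{-4\pi l\delta}/\sqrt{l\delta}\le1/2$, so $a_k\le2e^{4\pi(K-k)\delta}$ by induction. Next, $\|r_k'\|_\infty\le\delta(\|\Psi_k'''\|_\infty+c)$, with $c$ independent of $K$. The same argument bounds $\Psi_k'''$, and hence $\Phi_k'''$.

One step of (17) does not increase distances in the supremum norm. Applied to $U(t_{k+1},\cdot)$, it gives
$$\mathsf H_\delta U(t_{k+1},\cdot)+\tfrac12D_kU_x(t_k,\cdot)^2+O(\delta^2).$$
By Duhamel's formula this is $U(t_k,\cdot)+O(\delta^2)$. Hence $\Phi_k-U(t_k,\cdot)=O(\delta)$. The bound on third derivatives gives convergence of the first two derivatives. Gronwall's inequality then gives convergence of the chain. ∎

Put $\bar q_k=\mathbb E\Phi_k'(Y_k)^2$ and $\bar\chi_k=\mathbb E\Phi_k''(Y_k)$. From (17),
$$\bar\chi_k-\bar\chi_{k+1}=D_k\,\mathbb E\big[\Phi_k''(Y_k)\,\Psi_k''(\hat y_k(Y_k))\big].$$
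Lemma 3 and (14) therefore give, uniformly in $k$ as $K\to\infty$,
$$\bar q_k-\frac{t_k}{\bar\lambda}\to0,\qquad \mathbb E\Phi_k''(Y_k)^2\to\frac1{\bar\lambda},\qquad \frac{\bar\chi_k-\bar\chi_{k+1}}{D_k}\to\frac1{\bar\lambda}.\tag{18}$$

The Poincaré inequality gives $\bar q_k-\bar q_{k-1}\le\delta\,\mathbb E\Phi_k''(Y_k)^2$ for $k\ge1$. If $h=0$, then $\Phi_0'$ is odd and $t_-=0$, so the same bound holds for $\bar q_0$. If $h>0$, then $\bar q_0\to t_-/\bar\lambda>0$. Thus, for large $K$,
$$\lambda\,\mathbb E\Phi_k''(Y_k)^2<1\ \ (k\ge0),\qquad \lambda(\bar q_k-\bar q_{k-1})<\delta\ \ (k\ge1),\qquad \lambda\bar q_0<t_-+\delta .\tag{19}$$

Define $e(x,y)=\mathbb E\operatorname{sech}^4(y+xs+\sqrt x\,w)$ for $x\ge0$, where $s=\pm1$ has mean $\tanh y$ and $w$ is an independent standard Gaussian. This function is bounded and Lipschitz in $y$, uniformly in $x$. The diffusion with drift $\tanh$, started at $y$, has the law of $y+xs+\sqrt x\,w$ at time $x$. Hence $\mathbb E\,e(x,Y(t_+))=\gamma(t_++x)$. By Lemmas 2 and 3, for large $K$,
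$$\lambda\sup_{x\ge0}\mathbb E\,e(x,Y_K)<1 .\tag{20}$$

We fix such a $K$. From now on constants may depend on it.

### C. Finite trees of replicas

Label the replicas by the leaves of a tree of depth $K$ in which every internal vertex has $n$ children. Thus $\nu=n^K$, and a vertex of depth $k$ has $\nu_k=n^{K-k}$ leaves below it. Let $\Pi_k$ be the orthogonal projection that averages over each such set of leaves.

Attach independent Gaussian variables $z_v$ to the vertices. The root variable has the law of $Y_0$, and all others are centered with variance $\delta$. Let $z^a$ be the sum of the $z_v$ from the root to the leaf $a$. Our state is
$$\Omega=(t_-+\delta)\,\nu\Pi_0+\delta\sum_{k=1}^K\nu_k\Pi_k,\qquad L=\sum_{k=0}^{K-1}D_k\Pi_k+D_K\,\mathrm{Id}.\tag{21}$$
The number $D_K$ does not affect the spin measure. We set it to zero until Sec. III E.

Matrices invariant under the automorphisms of the tree are linear combinations of the $\Pi_k$. Hence
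$$q=\sum_{k=0}^K(q_k-q_{k-1})\,\nu_k\Pi_k,\qquad \chi=\sum_{k=0}^K(\chi_k-\chi_{k+1})\,\Pi_k,\qquad q_{-1}=\chi_{K+1}=0 .$$
Here $q_k$ is the entry $q^{ab}$ for leaves whose last common ancestor has depth $k$. The number $\chi_k$ is the eigenvalue of $\chi$ on the range of $\Pi_k-\Pi_{k-1}$, with $\Pi_{-1}=0$.

To treat the pinned measures as well, we allow modified couplings and fields. A *block* is the spin system below a vertex of depth $k<K$, with couplings $D_j'$ for $k\le j<K$. It has fixed fields on the vertices below its top and an arbitrary uniform field at its top. We call it *$\eta$-regular* if:

- $0\le D_k'\le D_k$, and $D_j-\eta\le D_j'\le D_j$ for $j>k$;
- for every internal vertex, the empirical law of the fields on its children is within $\eta$ of $\mathcal N(0,\delta)$ in the Wasserstein-1 distance.

Decouple the interaction at each internal vertex $v$ of depth $j$ by a Hubbard–Stratonovich field $u_v$, whose prior variance is $D_j'/\nu_j$. Let $x_v$ be the total field arriving at $v$. Put $y_v=x_v+u_v$, so that $x_{v'}=y_v+z_{v'}$ for a child $v'$. At a leaf put $y_v=x_v$.

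Let $\phi_v(x)$ be the pressure per spin below $v$ when $x_v=x$, and put $\psi_v(y)=n^{-1}\sum_{v'}\phi_{v'}(y+z_{v'})$. Given $x_v$, the density of $y_v$ is proportional to
$$\exp\Big\{\nu_j\Big[\psi_v(y)-\frac{(y-x_v)^2}{2D_j'}\Big]\Big\},\tag{22}$$
with $y_v=x_v$ if $D_j'=0$. Given $y_v$, the subtrees of its children are independent. In the next lemma, $\langle\cdot\rangle$ averages over the spins and these fields.

**Lemma 4.** *The following hold as $n\to\infty$ and $\eta\to0$, uniformly over $\eta$-regular blocks.*

*(a) If $v$ is an internal vertex of depth $j$ and $D_j'\to D_j$, then $\phi_v-\Phi_j$ and its first two derivatives tend uniformly to zero. Also $y_v-\hat y_j(x_v)\to0$ in probability.*

*(b) The spin covariance $C$ of the block has bounded operator norm. With sums over the vertices of depth $j\ge k$ in the block,*
$$n^{k-j}\operatorname{tr}(\Pi_jC)=n^{k-j}\sum_v\langle\phi_v''(x_v)\rangle+o(1),\tag{23}$$
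$$n^{k-j}\,|\Pi_jC\Pi_j|^2\le n^{k-j}\sum_v\langle A_j(y_v)^2\rangle+o(1).\tag{24}$$

*Proof.* We argue upward from the leaves, where $\phi_v=\Phi_K$. Suppose that the functions $\phi_{v'}$ of the children of $v$ converge to $\Phi_{j+1}$ with two derivatives. The functions $\Phi_{j+1}$, $\Phi_{j+1}'$ and $\Phi_{j+1}''$ are Lipschitz. Regularity therefore gives $\psi_v\to\Psi_j$ uniformly, with two derivatives. In particular, $D_j'\psi_v''\le1/2$.

The density (22) is thus log-concave, with curvature between $\nu_j/2D_j'$ and $\nu_j/D_j'$. Its variance is at most $2D_j'/\nu_j$. Writing $\mathsf E$ for its expectation, we have
$$\phi_v'=\mathsf E\psi_v',\qquad \phi_v''=\mathsf E\psi_v''+\nu_j\operatorname{Var}(\psi_v').$$
The Cramér–Rao and Brascamp–Lieb [24] inequalities give
$$\frac{\mathsf E\psi_v''}{1-D_j'\,\mathsf E\psi_v''}\le\phi_v''\le\mathsf E\,\frac{\psi_v''}{1-D_j'\psi_v''}.\tag{25}$$
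If $D_j'\to D_j$, the law (22) concentrates at $\hat y_j(x_v)$. Laplace's method and (25) prove (a) and complete the induction. At every vertex, including the top, (25) also gives $0\le\phi_v''(x_v)\le\mathsf EA_j(y_v)+o(1)$.

For (b), reveal the variables $y_v$ one depth at a time, and finally the spins. The law of total covariance gives $C=\sum_{j=k}^KB_j$. Each $B_j$ is positive semidefinite and block diagonal over the vertices of depth $j$.

For a Lipschitz function $g$,
$$|\partial_{x_v}\mathsf Eg(y_v)|=\frac{\nu_j}{D_j'}\,|\operatorname{Cov}(g(y_v),y_v)|\le2\operatorname{Lip}(g).$$
So the conditional mean of any spin below $v$ is $2^K$-Lipschitz in $y_v$. By the variance bound, each diagonal block of $B_j$ has bounded trace. Hence $\|B_j\|=O(1)$, while $\operatorname{tr}B_j$ and $|B_j|^2$ are $O(n^{j-k})$.

Finally, $\Pi_j(\sum_{i\ge j}B_i)\Pi_j$ is diagonal in the basis of normalized indicators of the depth-$j$ subtrees. Its entries are $\langle\phi_v''(x_v)\rangle$. The terms with $i<j$ are negligible in (23) and (24), and Jensen's inequality finishes the proof. ∎

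For $n$ independent Gaussians, the Wasserstein distance of the empirical law from the Gaussian law has mean $O(n^{-1/2})$. It is an $n^{-1/2}$-Lipschitz function of the sample. The whole tree (21) is therefore $n^{-1/4}$-regular, except with probability at most $n^Ke^{-c\sqrt n}$. This exceptional event is negligible below, since $\|C\|\le\nu$ and $|\phi_L(z)|/\nu\le c+\max_a|z^a|$.

By Lemma 4(a), the fields $x_v$ along a branch follow the chain $Y_j$ driven by the $z_v$ on that branch, up to errors tending to zero in probability. Two branches are driven independently after they separate. The martingale property and (23) now give, as $n\to\infty$,
$$q_k\to\bar q_k,\qquad \chi_k\to\bar\chi_k,\qquad \nu^{-1}\mathbb E\phi_L(z)\to\mathbb E\Phi_0(Y_0),\qquad \mathbb E\langle A_j(y_v)^2\rangle\to\mathbb E\Phi_j''(Y_j)^2.\tag{26}$$

### D. Stability conditions

We show that the state (21) is stable for large $n$. Condition (S1) follows at once from (19) and (26), by comparing the coefficients of the $\Pi_k$.

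For (S2) and (S3) we remove the couplings by pinning, one level at a time. Put $\rho=n^{-1/2}$ and
$$W_k=\sum_{j\ge k}\rho^{\,j-k}\Pi_j\succ0 .$$
Start from $X=0$ and write $X(\theta)=\sum_jX_j(\theta)\Pi_j$. In stage $k=0,\dots,K-1$, let $\dot X=W_k$ until $X_k$ reaches $D_k$. Afterwards let $\dot X=\mathrm{Id}$ forever. During stage $k$ we have $X_j=D_j$ for $j<k$ and $X_j=O(\rho)$ for $j>k$.

We claim that for some $\kappa>0$ and all large $n$,
$$\lambda\,\mathbb E[C_X\dot XC_X]\preceq(1-\kappa)\dot X\qquad\text{along the whole path.}\tag{27}$$

Let $\bar s_v$ be the mean of the spins below a vertex $v$ of depth $j$. The observation $O_X$ is the sum, along each branch, of
$$o_v=X_j\bar s_v+\sqrt{X_j/\nu_j}\,w_v ,$$
with independent standard Gaussian $w_v$. The pinned measure has couplings $D_j-X_j$ and fields $z_v+o_v$. In stage $k$ it is a product of depth-$k$ blocks. These blocks are $O(n^{-1/8})$-regular outside an event whose probability is smaller than every power of $n$.

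Given the spins, the original field $u_v$ is Gaussian with mean $D_j\bar s_v$ and variance $D_j/\nu_j$. The same is true of the sum of $o_v$ and the Hubbard–Stratonovich field of the pinned measure. After averaging over the observation, $y_v$ therefore has its original law at every internal vertex. At the leaves it differs by $o(1)$ in probability. Thus (24) and (26) give, for one block and uniformly during stage $k$,
$$n^{k-j}\,\mathbb E|\Pi_jC_X\Pi_j|^2\le\mathbb E\Phi_j''(Y_j)^2+o(1).\tag{28}$$

On this block, $\mathbb E[C_XW_kC_X]$ is invariant under automorphisms. It is therefore a linear combination of the projections $\Pi_k^\circ=\Pi_k$ and $\Pi_i^\circ=\Pi_i-\Pi_{i-1}$ for $i>k$. Their ranks are $r_i=(1+o(1))n^{i-k}$. The eigenvalue on $\Pi_i^\circ$ is
$$\frac1{r_i}\sum_{j\ge k}\rho^{\,j-k}\,\mathbb E\operatorname{tr}(\Pi_i^\circ C_X\Pi_jC_X).$$
We estimate the terms using (28) and the bound on $\|C_X\|$:

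- a term with $j>i$ is $O(\rho^{\,j-k})=o(\rho^{\,i-k})$;
- a term with $j<i$ is $O(\rho^{\,j-k}n^{j-i})=o(\rho^{\,i-k})$;
- the term with $j=i$ is at most $\rho^{\,i-k}\big(\mathbb E\Phi_i''(Y_i)^2+o(1)\big)$.

The corresponding eigenvalue of $W_k$ is at least $\rho^{\,i-k}$. By (19), this proves (27) in the first $K$ stages.

In the final stage the pinned spins are independent, and $\mathbb EC_X^2=\mathbb E\,e(X_K,x_a)\,\mathrm{Id}$. Here $x_a$ is the total field at a leaf of the unpinned tree, whose law converges to that of $Y_K$. So (20) proves (27) in this stage too.

At $\theta=0$, Eq. (27) gives $\lambda\mathbb E[CW_0C]\preceq W_0$. The map $X\mapsto\lambda\mathbb E[CXC]$ preserves order and $W_0\succ0$, so its spectral radius is at most one. It is self-adjoint for the scalar product of matrices. This proves (S2).

Integrating (27) with the help of (7) gives $\lambda G(X(\theta))\preceq(1-\kappa)X(\theta)$. Suppose $0\preceq X\preceq\lambda G(X)$, and take the least $\theta$ with $X\preceq X(\theta)$. Monotonicity of $G$ gives $X\preceq(1-\kappa)X(\theta)$. Since $X(\theta)\succ0$ for $\theta>0$, minimality forces $\theta=0$. This proves (S3).

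### E. Hierarchical free energy and the minimum principle

Now choose $D_K=\beta^2\chi_K$ and put $\Delta=\bar\lambda-\beta^2$. From (5),
$$\mu=\sum_{k<K}\big[D_k-\beta^2(\chi_k-\chi_{k+1})\big]\Pi_k,\qquad S^{aa}=t_++\delta-\beta^2q_K .$$
Let first $n\to\infty$ and then $K\to\infty$. By (18) and (26), the coefficient of $\Pi_k$ in $\mu$ is $D_k(\Delta/\bar\lambda+o(1))$. So all entries of $\mu$ are positive, and its row sums are at most $\Delta+o(1)$. Also $S^{aa}\to q_+\Delta$.

For the pressure, (26) gives
$$\frac{|\chi|^2}\nu\to\bar\chi_K^2=(1-\bar q_K)^2,\qquad \frac{q\cdot\chi}\nu\to\sum_k(\bar q_k-\bar q_{k-1})\bar\chi_k ,$$
where $\bar q_{-1}=0$. Including the contribution $D_K/2$ and summing by parts, we obtain
$$\lim_{n\to\infty}p_{\rm RS}=\mathbb E\Phi_0(Y_0)+\frac{\beta^2}4(1-\bar q_K)^2-\frac{\beta^2}2\sum_{k<K}\bar q_k(\bar\chi_k-\bar\chi_{k+1}).\tag{29}$$
This has the form of Sompolinsky's functional [8,9].

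By Lemma 3 and (18), the right side tends to $U(0,h)+(\beta^2/\bar\lambda)I$ as $K\to\infty$. By (16), this is within $\Delta/4$ of $p(\bar\beta,h)$. Since $0\le\partial p/\partial\beta^2\le1/4$, it is within $\Delta/2$ of $p(\beta,h)$.

Choose $\Delta<\varepsilon/2$, then $K$ large, then $n$ large. We obtain **a stable state that satisfies (2) and $|p_{\rm RS}-p(\beta,h)|\le\varepsilon$.**

*Proof of Theorem 1.* Theorem 2 applies to this state with the interaction (8). It remains to truncate the quadratic term. Let $Z$, $Z'$ and $Z''$ be the partition functions with the interactions (8), (3) and $\frac12\mu\cdot R$, respectively. Then
$$0\le Z'-Z\le e^{-3\varepsilon\nu N}Z''.$$
We have $|\mu\cdot R_{11}|\le\varepsilon\nu$. Without the coupling $\mu$, the partition function factorizes over the copies. By Jensen's inequality, the random field adds at most $S^{aa}/2$ to the pressure of copy $a$. Hence
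$$\limsup N^{-1}\mathbb E\ln Z''\le\nu(p+\varepsilon),\qquad \lim N^{-1}\mathbb E\ln Z\ge\nu(p-\varepsilon).$$
Gaussian concentration gives $Z'/Z\to1$ in probability. The first two systems therefore have the same limiting pressure, and their Gibbs measures agree asymptotically in total variation. ∎

To state the minimum principle, let $\mathsf s(z)$ be the entropy of the single-site Gibbs measure. Define
$$p_{\rm TAP}=\frac1\nu\Big[\mathbb E\,\mathsf s(z)+h\sum_a\mathbb E\,m^a+\beta^2q\cdot\chi+\frac{\beta^2}4|\chi|^2\Big].$$

**Theorem 3.** *For all $\beta>0$ and $h\ge0$, every stable state satisfies $p_{\rm TAP}\le p(\beta,h)$. In the spin-glass phase,*
$$-\frac{p(\beta,h)}\beta=\inf_{\nu\ge1}\ \inf_{\text{stable }(L,\Omega)}\Big(-\frac{p_{\rm TAP}}\beta\Big).$$

*Proof.* Gaussian integration by parts gives
$$\mathbb E\phi_L(z)=\mathbb E\,\mathsf s+h\sum_a\mathbb Em^a+\Omega\cdot\chi+\tfrac12L\cdot Q .$$
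Together with (5), this yields
$$\nu p_{\rm TAP}=\nu p_{\rm RS}-S\cdot\chi-\tfrac12\mu\cdot Q .$$
In the system of Theorem 2, the mean of the perturbation divided by $N$ is
$$S\cdot\mathbb E\langle R_{11}-R_{12}\rangle+\mathbb E\langle V(R_{11})\rangle\longrightarrow S\cdot\chi+\tfrac12\mu\cdot Q .$$
Consider the mean relative entropy of this system with respect to $\nu$ independent unperturbed copies. Divided by $N\nu$, it converges to $p-p_{\rm TAP}$, which is therefore nonnegative.

For the states constructed above, $0\le S\cdot\chi\le\|\chi\|\operatorname{tr}S\le\varepsilon\nu/\beta$ and $|\mu\cdot Q|\le\varepsilon\nu$. So $p_{\rm TAP}\to p$ as $\varepsilon\to0$. ∎

### F. Physical interpretation of the hierarchy

Every replica in this construction is an actual copy of the system. The non-integer parameters of the Parisi solution appear as the ratios $D_k/\delta$ of a coupling to a field variance. The ultrametric order parameter appears as the deterministic matrix $q^{ab}$ of overlaps between the magnetizations of different copies. The first inequalities in (19), one for each level, play the role of the generalized AT conditions of Ref. [7].

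One assumption of that paper has to be given up, namely equal magnetizations in all copies.

**Proposition 4.** *Let $h=0$ and $\beta>1$. There is $c(\beta)>0$ such that, for every $\nu$, each stable state with $m^1=\dots=m^\nu$ almost surely has $\operatorname{tr}S\ge c(\beta)\,\nu$.*

*Proof.* Write $z=\Omega^{1/2}w$, and let $g(w)$ be the common magnetization. It is odd and bounded by one. Since $\|\chi\|\le1/\beta$, we have $\mathbb Eg^2=1-\chi^{aa}\ge1-1/\beta$.

By (S2), the map $X\mapsto\mathbb E[CXC]$ has norm at most $\beta^{-2}$. Therefore
$$\mathbb E|\nabla g|^2=\frac{\mathbf 1\mathbf 1^{\mathsf T}\cdot\mathbb E[C\Omega C]}{\nu^2}\le\frac{|\Omega|}{\nu\beta^2}\le\frac{\operatorname{tr}\Omega}{\nu\beta^2}=\mathbb Eg^2+\frac{\operatorname{tr}S}{\nu\beta^2}.$$
Let $g_1$ be the linear part of the Hermite expansion of $g$. Then
$$\frac{\operatorname{tr}S}{\nu\beta^2}\ge\mathbb E|\nabla g|^2-\mathbb Eg^2\ge\mathbb E(g-g_1)^2 .$$
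If the right side is less than $(1-1/\beta)/2$, the Gaussian variable $g_1$ has variance at least $(1-1/\beta)/2$. In that case the right side is at least $\mathbb E(|g_1|-1)_+^2$, which is bounded below by a positive function of $\beta$. ∎

## IV. Conclusions

Replications of the phase space can restore replica symmetry in the SK model. At every point of the spin-glass phase, finitely many copies under a weak perturbation of the form (1)–(3) have concentrated overlaps and an exact replica-symmetric free energy. The Parisi free energy is the infimum of $-p_{\rm TAP}/\beta$ over stable states. No number of replicas is continued analytically.

The result has two limitations. The confining term in (3) is small in size but not in curvature, and we have not shown that pair couplings and random fields alone suffice. We also have no useful bound on the number of copies as a function of $\varepsilon$.

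The connectedness of the Parisi support enters through (14), which makes every level of the tree marginal at $\bar\beta$ and hence strictly stable at $\beta$. We expect the conclusion to fail for mixed $p$-spin models with an overlap gap, but we have not proved this.
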